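# THE HONEYCOMB EXPONENT IS OPTIMAL FOR $n$ GENERIC SMOOTH COSTS IN $\mathbb R^n$: APPLICATION TO SHARED ROADMAPS FOR GROUPS OF UAVS

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Hespanha plan minimum-risk paths for a group of Unmanned Air Vehicles (UAVs) by searching over polygonal paths through a finite sample of the region. We ask how small the sample can be if it must serve, with cost penalty $\epsilon$, every pair of endpoints and every trade-off among the vehicles. The costs are fixed, smooth and positive, and the sample may be tailored to them.

For a generic group of $m\ge n$ vehicles in $\mathbb R^n$, and a large enough curvature bound on the competing paths, the answer is $\epsilon^{-(n-1/2)+o(1)}$ points and $\epsilon^{-(3n-2)/2+o(1)}$ edges. A honeycomb with cubic cells attains both exponents. In the plane, any two isotropic costs that are not proportional already force these sizes.

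The lower bound comes from an entropy inequality, iterated over many scales, which shows that paths for different trade-offs can share very few edges. It also applies to smaller groups. For $n\ge3$, an example with $n-1$ vehicles, whose missions have headings near a fixed direction, attains it with only $\epsilon^{-(n-3/4)+o(1)}$ points.

## 1 Introduction

Let $\mathcal R\subset\mathbb R^n$, $n\ge2$, be a compact convex region with nonempty interior, through which $m$ vehicles fly together. Along a unit-speed path $\rho:[0,T]\to\mathcal R$, the $j$th vehicle pays

$$J_j[\rho]:=\int_0^T\ell_j(\rho(t),\dot\rho(t))\,dt.$$

Each $\ell_j$ is positive and $C^\infty$ near $\mathcal R\times S^{n-1}$. No convexity is assumed. We extend $\ell_j(x,v)$ to be positively homogeneous of degree one in $v$, so that $J_j$ does not depend on the parametrization. A trade-off among the vehicles is a vector $\lambda$ in the probability simplex $\Lambda\subset\mathbb R^m$, and we write $\ell_\lambda:=\sum_j\lambda_j\ell_j$ and $J_\lambda:=\sum_j\lambda_jJ_j$.

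Following Kim and Hespanha [10], we compare polygonal paths with the set $\mathcal P_A$ of unit-speed $C^2$ paths in $\mathcal R$ for which $\|\ddot\rho\|\le A$. A *graph* consists of a finite set $\mathcal X\subset\mathcal R$ and a set $\mathcal E$ of directed segments between its points. A *route* from $x_i$ to $x_f$ is a polygonal path each of whose segments either belongs to $\mathcal E$ or joins one of $x_i,x_f$ with a point of $\mathcal X\cup\{x_i,x_f\}$. The pairs $(x_i,x_f)$ to be served form a set $\mathcal M\subset\mathcal R\times\mathcal R$ of *missions*. In [10], $\mathcal M=\mathcal R\times\mathcal R$.

**Problem 1 (Shared discretization).** Call a graph *$\epsilon$-accurate* if, for every $\lambda\in\Lambda$, every $(x_i,x_f)\in\mathcal M$ and every $\rho^*\in\mathcal P_A$ from $x_i$ to $x_f$, some route $\rho$ from $x_i$ to $x_f$ satisfies

$$J_\lambda[\rho]\le J_\lambda[\rho^*]+\epsilon.\tag{1}$$

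Find the least number $N_\epsilon$ of points, and the least number $E_\epsilon$ of edges, of an $\epsilon$-accurate graph. □

A graph that approximates the Pareto front to within $\epsilon$ in each $J_j$ is $\epsilon$-accurate. Our lower bounds therefore apply to that stronger requirement too.

Kim and Hespanha showed that a finite sample always suffices. They proposed to concentrate it on the walls of a "honeycomb" of cells, and left non-conservative bounds for this and other samplers as future work. Their scheme appears to leave room for improvement, because it approximates every path of bounded curvature, whereas a fixed group has only a finite-dimensional family of optimal paths. Moreover, a route may stray from an optimal path by $\sqrt\epsilon$, which is much more than the spacing $\epsilon$ used on the walls. One could hope to merge the routes into a sparse system of lanes.

We show that for generic groups with $m\ge n$, and $A$ large enough, no such idea improves the exponent. Section 3 proves a lower bound in terms of the number $k$ of independent directions in which a change of $\lambda$ bends the optimal path. Section 4 gives upper bounds. Section 5 computes $k$ for risk models and constructs the example with $n-1$ vehicles.

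Throughout, $d:=n-1$, and $\epsilon$ is sufficiently small. The positive constants $c,C$ and those in $O(\cdot)$ may depend on $\mathcal R,\mathcal M,A$ and the $\ell_j$, but not on $\epsilon$ or the graph.

## 2 Related work

For piecewise constant weights, discretization by Steiner points is well developed (see, e.g., [1]). For smooth planar wind fields, Borndörfer, Danecker and Weiser [4] proved a penalty $O(l^2)$ for graphs with edges of length $l$ and vertex spacing of order $l^2$, which amounts to $O(\epsilon^{-2})$ points. Theorem 2 below combines their second-order estimate with the wall sampling of [10], and we claim little novelty for it. Multi-criteria planning on a given roadmap is studied in [8], and the choice of finitely many weights $\lambda$ in [5].

Tsao, Solovey and Pavone [13] proved lower bounds for samples that must work in all obstacle environments of a given clearance. Here the environment is fixed and known. Lower bounds for Euclidean Steiner spanners [11] use the fact that near-shortest paths with different positions or directions must mostly use different edges, and Bhore et al. [3] sharpened this with disk–tube incidence bounds for noncrossing spanners. Position and direction do not separate our routes, since paths for different $\lambda$ are often tangent to each other. Counting in that way leads only to the exponents of Theorem 1 with $k$ replaced by $0$.

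Our problem is thus one of counting tangencies. The closest result we know is the bound of Maldague and Ortiz [12] for well-spaced circles in the plane, which uses Fourier decoupling. We need to treat curves in any dimension that may drift far more than the precision at which tangency is measured. Our one-step inequality (Lemma 3) is an entropy analogue of the subcritical multislicing estimate of Bénard and He [2], who use submodularity to compare coverings by boxes with coverings by cubes at several scales. We prove the version we need directly. The sharp exponent comes from iterating it in small steps while averaging over the precision.

## 3 A lower bound for discretization

Let $x$ be interior to $\mathcal R$, let $v$ be a unit vector, and let $\lambda\in\Lambda$ have positive entries. We call the triple $(x,v,\lambda)$ *regular* if, for some $c>0$,

$$\ell_\lambda(x,w)-\langle\nabla_v\ell_\lambda(x,v),w\rangle\ge c\|w-v\|^2\qquad\text{for all unit } w.\tag{2}$$

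Equivalently, the left side is positive for $w\ne v$ and the Hessian of $\ell_\lambda(x,\cdot)$ at $v$ is positive definite on $v^\perp$. Hence (2) persists, with a uniform $c$, at nearby triples.

At a regular triple, the Euler–Lagrange equation of $J_\lambda$ has a unique unit-speed solution (an *extremal*) through $x$ with velocity $v$. Let $\kappa(x,v,\lambda)\in v^\perp$ be its acceleration at $x$. The *rank* of the triple is the rank of the derivative of $\kappa$ with respect to $\lambda\in\Lambda$. It is at most $\min\{m,n\}-1$, and Section 5 shows that generic groups attain this value.

**Theorem 1.** *Let $(x^\circ,v^\circ,\lambda^\circ)$ be a regular triple of rank $k\ge1$ at which $\|\kappa\|<A$. Suppose that $\mathcal M$ contains all pairs of distinct points near $x^\circ$ whose heading is near $v^\circ$. Then*

$$N_\epsilon\ge\epsilon^{-(3n-1+k)/4}\,e^{-C(\log1/\epsilon)^{2/3}},\qquad E_\epsilon\ge\epsilon^{-(2n-1+k)/2}\,e^{-C(\log1/\epsilon)^{2/3}}.$$

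We first introduce the family of missions used in the proof. Put $\delta:=\sqrt\epsilon$. Since $k\ge1$, we can move $\lambda^\circ$ slightly so that $\kappa\neq0$, keeping the rank at least $k$. Take orthonormal coordinates $x=(t,y)\in\mathbb R\times\mathbb R^d$ with $x^\circ=0$ and $v^\circ=(1,0)$. Choose an affine family $\lambda(a)\in\Lambda$, for small $a\in\mathbb R^k$, with $\lambda(0)=\lambda^\circ$, along which $\kappa$ has an injective derivative. The nearby extremals of $J_{\lambda(a)}$ are the graphs of the solutions of

$$\ddot\gamma=f(t,\gamma,\dot\gamma,a),\tag{3}$$

where $f$ is smooth, $f(0)\ne0$, and $\partial_af(0)$ is injective.

For $\omega=(y_0,s_0,a)\in\mathbb R^{2d+k}$, let $\gamma_\omega$ solve (3) with $\gamma(0)=y_0$ and $\dot\gamma(0)=s_0$. Let $\theta(t)$ be the unit tangent of its graph, and let $\rho_\omega$ be the part of the graph over $[-r,2r]$.

The proof uses three lemmas, which are proved in the Appendix.

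**Lemma 1.** *For sufficiently small $r\in(0,1)$ and a sufficiently small ball $\Omega\subset\mathbb R^{2d+k}$ about $0$, the following holds for all $\omega\in\Omega$ and all small $\delta$. The path $\rho_\omega$ belongs to $\mathcal P_A$, and its endpoints $(x_i,x_f)$ belong to $\mathcal M$.*

*Moreover, let $\rho$ be a polygonal path in $\mathcal R$ from $x_i$ to $x_f$ with $J_{\lambda(a)}[\rho]\le J_{\lambda(a)}[\rho_\omega]+\delta^2$. For $t\in[0,r]$, let $(t,y(t))$ be the first point of $\rho$ with first coordinate $t$, and let $e(t)$ be the segment along which $\rho$ arrives there. Then the endpoints $p(t),q(t)$ of $e(t)$ differ from $x_i$ and $x_f$, and $\xi:=y-\gamma_\omega$ satisfies*

$$\sup_{[0,r]}\|\xi\|+\operatorname{Var}_{[0,r]}\xi\le C\delta,\tag{4}$$

*where $\operatorname{Var}$ is the total variation. Also,*

$$\int_0^r\Big(\|q-p\|+\Big\|\frac{q-p}{\|q-p\|}-\theta\Big\|\Big)dt\le C\delta.\tag{5}$$

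Write $\mathsf H$ for Shannon entropy, and $[Z]_\sigma:=\lfloor Z/\sigma\rfloor$, taken coordinatewise. We say that a finite-valued random variable $\Xi$ *determines $Z$ to within $\varsigma$* if $\mathbb E\|Z-\phi(\Xi)\|\le\varsigma$ for some function $\phi$.

**Lemma 2.** *If $\Xi$ determines a bounded random vector $Z$ to within $K\sigma$, then $\mathsf H([Z]_\sigma\mid\Xi)\le C(1+K)$, where $C$ depends only on the dimension.*

Now fix an $\epsilon$-accurate graph, and let $\omega$ be uniformly distributed in $\Omega$. For each $\omega$, choose a route satisfying (1) with $\rho^*=\rho_\omega$ and $\lambda=\lambda(a)$. The choice is measurable if we take the first suitable vertex sequence in a fixed enumeration. For a time scale $h$ and a precision $\sigma$, define

$$P_h(t):=\big(y(t)/h,\ \dot\gamma_\omega(t),\ ha\big),\qquad F(\sigma,h):=\frac1r\int_0^r\mathsf H\big([P_h(t)]_\sigma\big)\,dt.$$

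As $h$ decreases, $[P_h(t)]_\sigma$ records the position of the route more finely and the trade-off more coarsely. The next lemma shows that, after averaging over precisions, this exchange loses almost no information.

**Lemma 3.** *Let $B\ge2$ and $r/h$ be integers, with $h\le B^{-2}$ and $\delta B\le\sigma\le hB^{-3}$. Then*

$$3F(\sigma,h/B)\ge F(\sigma/B,h)+F(\sigma,h)+F(\sigma B,h)-C,$$

*where $C$ does not depend on $B$, $h$ or $\sigma$.*

*Proof of Theorem 1.* Set

$$L:=\log(1/\delta),\quad b:=\lceil L^{1/3}\rceil,\quad B:=2^b,\quad\sigma_i:=\delta B^i,\quad h_j:=rB^{-j}.$$

Note that $\log B^{b+5}=O(L^{2/3})$. Let $j^*$ be the largest $j$ with $h_j\ge\delta B^{b+3}$, so that $2\le j^*\le CL^{2/3}$. Define

$$\bar F_j:=\frac1b\sum_{i=1}^bF(\sigma_i,h_j).$$

We begin at the scale $h_2$. The map $\omega\mapsto(\gamma_\omega(t),\dot\gamma_\omega(t),a)$ has a Lipschitz inverse, uniformly in $t$. By (4), for $1\le i\le b$ the variable $[P_{h_2}(t)]_{\sigma_i}$ therefore determines $\omega$ to within $C\sigma_{b+2}$. Lemma 2 gives

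$$\bar F_2\ge\mathsf H([\omega]_{\sigma_{b+2}})-C\ge(2d+k)L-CL^{2/3}.\tag{6}$$

For $2\le j<j^*$, Lemma 3 applies with $h=h_j$ and each of $\sigma_1,\dots,\sigma_b$. Averaging these $b$ inequalities yields

$$\bar F_{j+1}\ge\bar F_j+\frac{F(\sigma_0,h_j)-F(\sigma_1,h_j)}{3b}-\frac{F(\sigma_b,h_j)-F(\sigma_{b+1},h_j)}{3b}-C.$$

Each cube of side $\sigma_{i+1}$ consists of $B^{2d+k}$ cubes of side $\sigma_i$, so both numerators lie between $0$ and $(2d+k)b\log2$. Thus $\bar F_{j+1}\ge\bar F_j-C$. Together with (6), this shows that for $h:=h_{j^*}$ and some $\sigma\in\{\sigma_1,\dots,\sigma_b\}$,

$$F(\sigma,h)\ge(2d+k)L-CL^{2/3}.$$

At this scale, the edge $e(t)$ carries almost all of the information in $[P_h(t)]_\sigma$. Indeed, $h/\sigma\le B^{b+4}$, so $\mathsf H([ha]_\sigma)\le CL^{2/3}$. For fixed $t$, the edge $e(t)$ determines $y(t)$ exactly. Since $\dot\gamma_\omega(t)$ is a Lipschitz function of $\theta(t)$, the direction of $e(t)$ determines $\dot\gamma_\omega(t)$ with an error whose average over $t$ is at most $C\delta\le C\sigma$, by (5). The bound in Lemma 2 is linear in $K$ and can be averaged over $t$. Hence, if $t$ is uniform on $[0,r]$ and independent of $\omega$, the random edge $e=e(t)$ satisfies

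$$\mathsf H(e\mid t)\ge(2d+k)L-CL^{2/3}.$$

By (5), $e$ determines $t$ to within $C\delta$. Therefore

$$\mathsf H(e)\ge\mathsf H(e,[t]_\delta)-C\ge\mathsf H([t]_\delta)+\mathsf H(e\mid t)-C\ge(2n-1+k)L-CL^{2/3}.\tag{7}$$

By Lemma 1, $e\in\mathcal E$, so $\mathsf H(e)\le\log|\mathcal E|$. This proves the bound on $E_\epsilon$.

To count points, let $Z:=[(t,\gamma_\omega(t))]_\delta$. The vector $(t,\gamma_\omega(t))$ has a bounded density, so $\mathsf H(Z)\ge nL-C$. By (4) and (5), each endpoint $p,q$ of $e$ determines this vector to within $C\delta$. Hence

$$\mathsf H(p\mid Z)=\mathsf H(p)+\mathsf H(Z\mid p)-\mathsf H(Z)\le\log|\mathcal X|-\mathsf H(Z)+C,$$

and likewise for $q$. It follows that

$$\mathsf H(e)\le\mathsf H(Z)+\mathsf H(p\mid Z)+\mathsf H(q\mid Z)\le2\log|\mathcal X|-nL+C.$$

With (7), this gives $2\log|\mathcal X|\ge(3n-1+k)L-CL^{2/3}$, which is the bound on $N_\epsilon$. ∎

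## 4 Honeycomb sampling

The honeycomb of [10] uses random Voronoi cells of varying size. Equal cubes are enough to reach the optimal exponent.

**Algorithm 1 (Cubic honeycomb).** Given $0<\beta\le h\le1$:

1. Form the *walls*, which consist of the points of $\mathcal R$ with some coordinate in $h\mathbb Z$.
2. Let $\mathcal X(h,\beta)$ be a maximal $\beta$-separated subset of the walls.

This set has $O(h^{-1}\beta^{-d})$ points, of which $O((h/\beta)^d)$ lie in any ball of radius $O(h)$.

Put $K:=4\sqrt n$ and $\bar h:=\min\{1,1/(4nA)\}$. If $h\le\bar h$, every arc of length $Kh/2$ of a path in $\mathcal P_A$ meets a wall, because some coordinate of its velocity stays at least $1/(2\sqrt n)$ in absolute value. The cost of rounding such crossings is controlled by the following lemma, also proved in the Appendix.

**Lemma 4.** *Let $\rho$ be a $C^2$ path in $\mathcal R$ with $1/2\le\|\dot\rho\|\le2$ and $\|\ddot\rho\|\le A$. Let $\rho+\eta$ be a piecewise $C^1$ path in $\mathcal R$ with the same endpoints. Then, for every $\lambda\in\Lambda$,*

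$$J_\lambda[\rho+\eta]-J_\lambda[\rho]\le C\int\big(\|\eta\|+\|\eta\|^2+\|\dot\eta\|^2\big).$$

*If $\rho$ is an extremal of $J_\lambda$, the term $\|\eta\|$ can be omitted.*

**Theorem 2.** *For every group, there is a graph with $O(\epsilon^{-(n-1/2)})$ points and $O(\epsilon^{-(3n-2)/2})$ edges such that every $\rho^*\in\mathcal P_A$ has a route $\rho$ with the same endpoints and $J_j[\rho]\le J_j[\rho^*]+\epsilon$ for all $j$.*

*Proof.* Take $\mathcal X(\delta,\delta^2)$ and all segments between its points of length at most $(2K+2)\delta$. There are $O(\delta^{-(2d+1)})$ points and $O(\delta^{-(3d+1)})$ edges.

If the length $T$ of $\rho^*$ exceeds a suitable constant, the straight segment is cheaper for every $j$. Otherwise, pick a wall crossing in each interval $[iK\delta,(i+\frac12)K\delta]$ with $i\ge1$ and $(i+1)K\delta\le T$. Move each crossing by at most $\delta^2$ to a sample point, keep the two endpoints, and interpolate linearly. Either all time steps lie between $K\delta/2$ and $2K\delta$, or the route is a single chord and $T<2K\delta$. In both cases $\eta=\rho-\rho^*$ satisfies $\|\eta\|\le C\delta^2$ and $\|\dot\eta\|\le C\delta$. By Lemma 4, each $J_j$ increases by $O(\delta^2)$. Take $\delta=c\sqrt\epsilon$. ∎

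For $k=n-1$, Theorems 1 and 2 have the same exponents. For $m<n$, edges can be saved by using honeycombs of many sizes and storing a few paths across each cell.

We use the theorem of Bronshteyn and Ivanov [6]: a compact convex subset of the unit ball of $\mathbb R^m$ is within Hausdorff distance $\delta^2$ of a polytope with $O(\delta^{-(m-1)})$ vertices. Apply it to the closed convex hull of a set of cost vectors $(J_1,\dots,J_m)$, and use Carathéodory's theorem at each vertex. It follows that any family of paths of bounded length has $O(\delta^{-(m-1)})$ members such that, for every $\lambda$, one of them is within $C\delta^2$ of the infimum of $J_\lambda$ over the family.

**Algorithm 2 (Multiscale honeycomb).** Given $\delta$ and a large constant $C_1$:

1. For each $i\ge0$ with $h_i:=2^i\delta\le\bar h$, let $\mathcal X_i:=\mathcal X(h_i,\delta\sqrt{h_i})$.
2. For each $p\in\mathcal X_i$ and $q\in\mathcal X_{i'}$ with $|i-i'|\le1$ and $\|p-q\|\le C_1h_i$, consider the polygonal paths in $\mathcal R$ from $p$ to $q$ with length at most $C_1h_i$ and at most $C_1h_i/\delta$ segments.
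3. Select $O(\delta^{-(m-1)})$ of these paths as above, and add their vertices and segments to the graph.

**Theorem 3.** *Suppose that, for every $\lambda$ and every mission, the minimum of $J_\lambda$ over $\mathcal P_A$ is attained by an extremal, and that these extremals lie in a fixed compact subset of the interior of $\mathcal R$. Then $E_\epsilon\le\epsilon^{-(2n+m-2)/2}(\log1/\epsilon)^C$.*

This exponent matches Theorem 1 when $k=m-1$. The hypothesis holds, for instance, if each $\ell_j$ satisfies (2) everywhere, $A$ is large, and $\mathcal M$ consists of the pairs in a small interior ball.

*Proof.* Level $i$ has $O(h_i^{-1}\delta^{-2d})$ pairs $(p,q)$, so it contributes $O(\delta^{-(2d+m)})$ edges. There are $O(\log1/\delta)$ levels.

Let $\rho^*$ be a minimizing extremal. Its length $T$ is bounded. If $T<4K\delta$, its chord suffices by Lemma 4. Otherwise, for each level $i$ with $Kh_i\le T/4$, choose a crossing of the level-$i$ walls in each of the time intervals

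$$[Kh_i,\ \tfrac32Kh_i]\qquad\text{and}\qquad[T-\tfrac32Kh_i,\ T-Kh_i].$$

These times cut $[0,T]$ into $O(\log1/\delta)$ pieces. Every piece adjacent to a level-$i$ time has length comparable to $h_i$. For the middle piece, this uses the maximality of the top level and the bound on $T$.

Let $\eta$ vanish at $0$ and $T$, move each level-$i$ crossing to a nearest point of $\mathcal X_i$, and be linear on each piece. Each piece contributes $O(\delta^2)$ to $\int(\|\eta\|^2+\|\dot\eta\|^2)$. Subdivide all pieces except the first and last into steps of length comparable to $\delta$, and interpolate $\rho^*+\eta$ linearly. The interpolation error is $O(\delta^2)$, with derivative $O(\delta)$. The resulting polygonal path lies in $\mathcal R$, and by Lemma 4 it costs at most $J_\lambda[\rho^*]+O(\delta^2\log1/\delta)$.

Each inner piece of this path belongs to a family in Step 2, so it can be replaced by a stored path at an extra cost $O(\delta^2)$. The result is a route. Choose $\delta$ with $\delta^2\log(1/\delta)=c\epsilon$. ∎

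## 5 Minimum-risk planning for groups of UAVs

In the model of [10], the $j$th UAV survives a path with probability $e^{-J_j[\rho]}$. A penalty $\epsilon$ in $J_j$ thus multiplies its chance of survival by $e^{-\epsilon}$.

### 5.1 Risk models

**Proposition 1.** *(a) The groups that have a regular triple of rank $\min\{m,n\}-1$ form an open dense set in the $C^\infty$ topology.*

*(b) Suppose that the costs are isotropic, that is, $\ell_j(x,v)=w_j(x)\|v\|$. If the vectors $\nabla\log w_j(x)$ have an affine hull of dimension $k'$ at an interior point $x$, then there is a regular triple of rank $\min\{k',n-1\}$ at $x$, and at this triple $\|\kappa\|\le\max_j\|\nabla\log w_j(x)\|$.*

*Proof.* (a) Regularity and maximal rank persist under small $C^2$ perturbations, which gives openness.

For density, fix $x^\circ$ and $\lambda^\circ$, and let $v^\circ$ minimize $\ell_{\lambda^\circ}(x^\circ,\cdot)$ on the unit sphere, with minimum value $\mu$. Then $\nabla_v\ell_{\lambda^\circ}(x^\circ,v^\circ)=\mu v^\circ$, so the left side of (2) is at least $\mu\|w-v^\circ\|^2/2$. The triple is therefore regular.

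In the coordinates of Section 3, put $\mathcal L_j(t,y,s):=\ell_j((t,y),(1,s))$. At the origin, the Euler–Lagrange equation gives

$$\kappa=\Big(\sum_j\lambda_j\nabla_s^2\mathcal L_j\Big)^{-1}\sum_j\lambda_jc_j,\qquad c_j:=\nabla_y\mathcal L_j-\partial_t\nabla_s\mathcal L_j.$$

Multiplying $\ell_j$ by $e^{\langle g_j,y\rangle}$, with $g_j\in\mathbb R^d$, leaves $\ell_j(x^\circ,\cdot)$ unchanged and adds $\mathcal L_j(0)g_j$ to $c_j$. We can thus arrange that $\sum_j\lambda_j^\circ c_j=0$ and that the $c_j$ span a space of dimension $\min\{m-1,d\}$. For this choice the rank is maximal. The minors of $\partial_\lambda\kappa$ are polynomials in $(g_j)$, so the rank is maximal for almost every $(g_j)$, including arbitrarily small ones.

(b) Every triple is regular. The vector $\kappa$ is the projection onto $v^\perp$ of $\sum_j\mu_j\nabla\log w_j$, where $\mu_j=\lambda_jw_j/\sum_l\lambda_lw_l$. The map $\lambda\mapsto\mu$ is a diffeomorphism of the open simplex. If $k'<n$, take $v$ orthogonal to the affine hull. If $k'=n$, take any $v$. ∎

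Theorems 1 and 2 now give the main result.

**Corollary 1.** *Let $m\ge n$ and $\mathcal M=\mathcal R\times\mathcal R$. For each group in an open dense set, and all sufficiently large $A$,*

$$N_\epsilon=\epsilon^{-(n-1/2)+o(1)},\qquad E_\epsilon=\epsilon^{-(3n-2)/2+o(1)}.$$

*For $n=2$, this set includes every pair of isotropic costs that are not proportional on $\mathcal R$.*

For a three-dimensional instance, let each of three UAVs be exposed to its own radar, with $w_j(x)=\|x-z_j\|^{-4}$ for distinct sites $z_j\notin\mathcal R$. Up to translation, the vectors $\nabla\log w_j(x)=4(z_j-x)/\|z_j-x\|^2$ are the images of the sites under an inversion centered at $x$. They are collinear only when $x$ lies on the circle or line through the sites. For large $A$, this group therefore needs $\epsilon^{-5/2+o(1)}$ points and $\epsilon^{-7/2+o(1)}$ edges, however they are placed.

### 5.2 An example with one vehicle fewer

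The point bound of Theorem 1 is also best possible for $k=n-2$. In particular, a triple of maximal rank does not force the honeycomb exponent when $m=n-1$.

**Theorem 4.** *For $n\ge3$ and $m=n-1$, there are a region, a group and a set of missions that satisfy the hypotheses of Theorem 1 with $k=n-2$ and $A=2$, and for which $N_\epsilon=\epsilon^{-(n-3/4)+o(1)}$.*

*Proof.* Write $x=(t,y,z)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$ and $v=(v_0,v')\in\mathbb R\times\mathbb R^d$. Let $\nu(v)\ge\|v\|$ be smooth for $v\neq0$, homogeneous of degree one, and equal to $v_0+\|v'\|^2/(2v_0)$ for directions near $(1,0)$. Such a function is obtained by blending these two expressions with a cutoff. Set

$$\ell_j:=\nu(v)+y_jv_0\quad(j\le n-2),\qquad\ell_{n-1}:=\nu(v).$$

Terms linear in $v$ do not affect (2). Since $(1,0)$ minimizes $\nu$ on the sphere, there is $\bar s\in(0,1)$ such that both (2) and the formula for $\nu$ hold in all directions $(1,s)$ with $\|s\|\le\bar s$, for all $x$ and $\lambda$.

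Let $r:=\bar s/6$ and $\mathcal R:=[-2r,2r]^n$. The missions are the pairs in $[-r,r]^n$ with heading $(1,s)$, where $\|s\|\le\bar s/2$. The extremals are the parabolas $\ddot y=(\lambda_1,\dots,\lambda_{n-2})$, $\ddot z=0$, so the rank is $n-2$.

The parabola joining the endpoints of a mission lies in $\mathcal R$, and its slope satisfies $\|s(t)\|\le\bar s$ for $|t|\le2r$. The vector field

$$\nabla_v\ell_\lambda\big(x,(1,s(t))\big)=\Big(1-\tfrac12\|s(t)\|^2+\sum_{j\le n-2}\lambda_jy_j,\ \ s(t)\Big)$$

is a gradient on $\mathcal R$. Integrating (2) along a competing path therefore shows that the parabola minimizes $J_\lambda$. It remains to approximate these parabolas with few points.

The construction uses the fact that lines through grid points cluster at rational times, as in the classical extremal examples for point–line incidences. Let $\delta$ be a power of $1/2$. For each dyadic interval $I=[\alpha,\alpha+h]\subset[-r,r]$ with $h\ge\delta$, let $\beta_h$ be the largest power of $2$ not exceeding $\delta\sqrt h$, and put $M:=h/\delta$. In the middle third of each of the $M$ subintervals of length $\delta$, mark a time $\alpha+hp/q$ with the least possible denominator $q$. Also mark the ends of $I$, with $q=1$. At each marked time, sample the points of $\mathcal R$ with

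$$y\in\delta^2\mathbb Z^{n-2},\qquad z\in(\beta_h/q)\mathbb Z.$$

We next count these points. Rescale $I$ to $[0,1]$, and suppose that a subinterval has least denominator greater than an integer $Q\ge1$. By Dirichlet's theorem, its center is at a distance between $1/(6M)$ and $1/(q'Q)$ from some fraction $p'/q'\in[0,1]$. Then $q'\le6M/Q$, and each such fraction accounts for $O(M/(q'Q))$ centers. Hence there are $O(M^2/Q^2)$ such subintervals, and the marked denominators of $I$ sum to

$$O\Big(M+\sum_{Q\ge1}\min\{M,M^2/Q^2\}\Big)=O(M^{3/2}).$$

Each length $h$ thus contributes $O(h^{-1}\delta^{-2(n-2)}M^{3/2}/\beta_h)=O(\delta^{-(2n-3/2)})$ points.

Finally, consider a parabola over $[t_i,t_f]$. If $t_f-t_i\le6\delta$, use its chord. Otherwise, take the maximal dyadic intervals $I\subset[t_i,t_f]$ with $\delta\le|I|\le\operatorname{dist}(I,\{t_i,t_f\})$. They tile $[t_i,t_f]$ except for two end pieces, of lengths in $[\delta,2\delta)$. Maximality gives $\operatorname{dist}(I,\{t_i,t_f\})<3|I|$. Hence there are $O(\log1/\delta)$ pieces, and adjacent pieces have comparable lengths.

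At each tile endpoint, round $z$ to a multiple of $\beta_h$, where $h$ is the largest length of an adjacent tile. Keep $z$ exact at $t_i$ and $t_f$, and interpolate linearly. On a tile of length $h$, both end values lie in $\beta_h\mathbb Z$, so the value at a marked time lies in $(\beta_h/q)\mathbb Z$. Since the true $z$ is linear, the error in $z$ contributes $O(\delta^2)$ per piece to $\int(\|\eta\|^2+\|\dot\eta\|^2)$.

Round $y$ to $\delta^2\mathbb Z^{n-2}$ at the marked times of the tiles, and interpolate linearly. The time steps lie between $\delta/3$ and $2\delta$, so the error in $y$ contributes $O(\delta^2)$ in total. We obtain a route through the sample whose penalty is $O(\delta^2\log1/\delta)$, by Lemma 4. Thus $N_\epsilon\le\epsilon^{-(n-3/4)}(\log1/\epsilon)^C$, and Theorem 1 gives the matching lower bound. ∎

## 6 Conclusion

Suppose that one graph must serve all missions and trade-offs of a generic group of at least $n$ vehicles with smooth positive costs, and that $A$ is large. Then no sampling method, even one with full knowledge of the costs, improves on the cubic honeycomb by more than a factor $e^{O((\log1/\epsilon)^{2/3})}$, in points or in edges. For $2\le m<n$, the optimal edge exponent is $(2n+m-2)/2$ whenever Theorem 1 applies with $k=m-1$ and the hypothesis of Theorem 3 holds.

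Two questions remain. We do not know whether the subpolynomial factor can be removed. For a general group of maximal rank with $2\le m<n$, we have only placed the point exponent between $(3n+m-2)/4$ and $n-1/2$.

## Appendix

*Proof of Lemma 1.* Write $\ell=\ell_{\lambda(a)}$, $J=J_{\lambda(a)}$ and $\mathcal L(t,y,s)=\ell((t,y),(1,s))$. Since $\nabla_s^2\mathcal L$ is invertible, for each small $y'$ there is a unique small slope $s'$ with $\nabla_s\mathcal L(0,y',s')=\nabla_s\mathcal L(0,y_0,s_0)$. The extremals with these initial data include $\gamma_\omega$. They simply cover a cylinder $\mathcal C=\{|t|\le r_0,\ \|y\|\le r_0\}\subset\mathcal R$, where $r_0$ is independent of the small parameter $\omega$. Their unit tangent field $V$ is Lipschitz, uniformly in $\omega$.

Their momentum on $\{t=0\}$ is constant, hence a gradient. They therefore form a field in the sense of the calculus of variations, and Hilbert's integral $\int\langle\nabla_v\ell(x,V(x)),dx\rangle$ is path independent in $\mathcal C$ [9, Chapter 6]. By homogeneity, its value along $\rho_\omega$ is $J[\rho_\omega]$.

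Take $r_0$ and $\Omega$ small enough that the following hold:

- Inequality (2) holds at $(x,V(x),\lambda(a))$ for all $x\in\mathcal C$, with a uniform $c$.
- The graph of $\gamma_\omega$ over $[-r_0,r_0]$ lies in $\mathcal C$ and has curvature below $A$.
- The first coordinate of $\theta$ is at least $3/4$.
- We have $\|\theta(t)-\theta(t')\|\ge c|t-t'|$. This is possible because $\dot\theta$ is close to the nonzero vector $\kappa(x^\circ,v^\circ,\lambda^\circ)$.

For small $r$ and $\Omega$, the endpoints of $\rho_\omega$ form a mission. Since $J[\rho_\omega]=O(r)$ and $\ell\ge c$ on unit vectors, the path $\rho$ has bounded length and stays in $\mathcal C$. Parametrize it by arc length as $\rho(u)=(t(u),\zeta(u))$. Then

$$\delta^2\ge J[\rho]-J[\rho_\omega]=\int\big(\ell(\rho,\dot\rho)-\langle\nabla_v\ell(\rho,V(\rho)),\dot\rho\rangle\big)du\ge c\int\|\dot\rho-V(\rho)\|^2du.$$

Let $\tilde\xi(u):=\zeta(u)-\gamma_\omega(t(u))$ and $g(u):=\|\dot\rho(u)-\theta(t(u))\|$. The derivative of $\tilde\xi$ is a linear function of $\dot\rho$ that vanishes at $\theta(t(u))$. Hence

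$$\|d\tilde\xi/du\|\le Cg\le C\|\dot\rho-V(\rho)\|+C\|\tilde\xi\|.$$

As $\tilde\xi(0)=0$, Gronwall's inequality gives $\|\tilde\xi\|\le C\delta$. It follows that $\int g^2\le C\delta^2$ and $\operatorname{Var}\tilde\xi\le C\delta$. The first hitting time $u(t)$ is increasing and $\xi(t)=\tilde\xi(u(t))$, which proves (4).

Consider a segment of $\rho$ of length $l\ge\delta$. For small $\delta$, we have $g\le1/4$ somewhere on it, so the constant $dt/du$ is at least $1/2$ there. For $u$ in the first half of the segment,

$$g(u)+g(u+l/2)\ge\|\theta(t(u+l/2))-\theta(t(u))\|\ge cl.$$

The segment therefore contributes at least $cl^3$ to $\int g^2$. The cubes of the lengths of the shorter segments sum to at most $C\delta^2$. Thus $\sum l^3\le C\delta^2$ over all segments, and $\sum l^2\le C\delta$ by the Cauchy–Schwarz inequality. In particular, all segments are shorter than $r$, so $e(t)$ has neither $x_i$ nor $x_f$ as an endpoint.

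Finally, $|u(t)-u(t')|\ge|t-t'|$, so the image of the measure $dt$ under $u(\cdot)$ is at most $du$. The integral in (5) is then at most $\sum l^2+\int g\le C\delta$. ∎

*Proof of Lemma 2.* Let $D$ be the dimension. The integer vector $X:=[Z]_\sigma-[\phi(\Xi)]_\sigma$ satisfies $\mathbb E\|X\|_1\le C(1+K)$, and $\mathsf H([Z]_\sigma\mid\Xi)\le\mathsf H(X)$. Gibbs' inequality gives $\mathsf H(X)\le\mathbb E\|X\|_1+\log\sum_{x\in\mathbb Z^D}e^{-\|x\|_1}$. ∎

*Proof of Lemma 3.* Partition $[0,r]$ into intervals $I$ of length $h$, and put $K_I:=1+\mathbb E\operatorname{Var}_I\xi/(\delta h)$. By (4), the average of $K_I$ over these intervals is bounded.

Fix $I$ and times $t_0,t_1,t_2,t_3\in I$, with the last three pairwise at least $h/3$ apart. Write

$$\tau_i:=(t_i-t_0)/h,\qquad P:=P_h(t_0),\qquad(Y_i,S_i,W):=P_h(t_i),$$

$$Q:=[P]_{\sigma B},\qquad Q':=[P]_\sigma,\qquad Q'':=[P]_{\sigma/B},$$

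$$Z_i:=[P_{h/B}(t_i)]_\sigma=\big([Y_i]_{\sigma/B},\ [S_i]_\sigma,\ [W]_{\sigma B}\big).$$

Since $B$ is an integer, $Q$ is a function of $Q'$, and $Q'$ is a function of $Q''$. We will prove that

$$\sum_{i=1}^3\mathsf H(Z_i)\ge\mathsf H(Q)+\mathsf H(Q')+\mathsf H(Q'')-CK_I.\tag{8}$$

The lemma follows by taking $t_0$ and $t_1$ uniform in $I$, taking $t_2$ and $t_3$ to be the cyclic shifts of $t_1$ in $I$ by $h/3$ and $2h/3$, and averaging over $I$.

*Step 1: transport.* After multiplying $f$ by a cutoff equal to one near the origin, we may assume that it is smooth with compact support. In the rescaled variables, (3) becomes

$$\frac{dY}{d\tau}=S,\qquad\frac{dS}{d\tau}=hf(t_0+h\tau,\,hY,\,S,\,W/h),\qquad\frac{dW}{d\tau}=0.$$

The right side is Lipschitz in $(Y,S,W)$, uniformly in $h\le1$. Its flow $\Psi_\tau$ and the inverse flow are therefore uniformly Lipschitz for $|\tau|\le1$.

The function $P_h(t)$ differs from an exact solution by $(\xi(t)/h,0,0)$. Two solutions whose initial values differ by $(\xi(t_0)/h,0,0)$ have accelerations that differ by $O(h\|\xi(t_0)\|)$, by Gronwall's inequality. Their difference thus changes by $O(h\delta)$. Since $\delta\le\sigma/B$,

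$$\mathbb E\|P_h(t_i)-\Psi_{\tau_i}(P)\|\le\mathbb E\operatorname{Var}_I\xi/h+Ch\delta\le CK_I\,\sigma/B.\tag{9}$$

*Step 2: linearization.* For each value of $Q$, fix a value $P^\circ=(Y^\circ,S^\circ,W^\circ)$ that $P$ takes in the corresponding cube. Let $G:=\partial_af(t_0,hY^\circ,S^\circ,W^\circ/h)$. For small $r$, $\Omega$ and $\delta$, the matrix $G$ is close to $\partial_af(0)$, so it has a uniformly bounded left inverse. Put $\Delta:=P-P^\circ$, so that $\|\Delta\|\le C\sigma B$, and define the random polynomial

$$\pi(\tau):=\Delta_Y+\tau\Delta_S+\tfrac12\tau^2G\Delta_W.$$

Along the solution starting at $P^\circ$, the arguments of $f$ change by $O(h)$. By Taylor's formula, the accelerations of the solutions starting at $P$ and $P^\circ$ differ by

$$G\Delta_W+O\big(h\|\Delta\|+\|\Delta\|^2/h\big)=G\Delta_W+O(\sigma/B),$$

where we used $h\le B^{-2}$ and $\sigma B^3\le h$. Integrating and applying (9), we obtain

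$$(Y_i,S_i)=\phi_i(Q)+\big(\pi(\tau_i),\pi'(\tau_i)\big)+R_i,\qquad\mathbb E\|R_i\|\le CK_I\,\sigma/B,\tag{10}$$

for some functions $\phi_i$.

*Step 3: splitting the entropy.* Let $D_i:=([Y_i]_\sigma,[S_i]_\sigma)$ and $\hat Y_i:=[Y_i]_{\sigma/B}$. Both are functions of $Z_i$. By (9) and the Lipschitz bounds, $Z_i$ determines $P$ to within $CK_I\sigma B$, and $Q'$ determines $(Y_i,S_i)$ to within $CK_I\sigma$. By Lemma 2, $\mathsf H(Q\mid Z_i)$ and $\mathsf H(D_i\mid Q')$ are at most $CK_I$. Also,

$$\mathsf H(\hat Y_i\mid D_i,Q)\ge\mathsf H(\hat Y_i\mid D_i,Q')\ge\mathsf H(\hat Y_i\mid Q')-\mathsf H(D_i\mid Q').$$

The chain rule now gives

$$\mathsf H(Z_i)\ge\mathsf H(Q,D_i,\hat Y_i)-CK_I\ge\mathsf H(Q)+\mathsf H(D_i\mid Q)+\mathsf H(\hat Y_i\mid Q')-CK_I.\tag{11}$$

*Step 4: three positions.* The values $\pi(\tau_1),\pi(\tau_2),\pi(\tau_3)$ determine $\pi$, and hence $\Delta$, through a bounded linear map that depends only on $Q$. By (10), the variables $Q',\hat Y_1,\hat Y_2,\hat Y_3$ together determine $P$ to within $CK_I\sigma/B$. Lemma 2 yields

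$$\sum_i\mathsf H(\hat Y_i\mid Q')\ge\mathsf H(\hat Y_1,\hat Y_2,\hat Y_3\mid Q')\ge\mathsf H(Q''\mid Q')-CK_I.\tag{12}$$

*Step 5: three tangents.* The polynomials $(\tau-\tau_l)^2$, $l=1,2,3$, form a uniformly well-conditioned basis of the quadratics. Write $\pi(\tau)=\sum_lU_l(\tau-\tau_l)^2$ with $U_l\in\mathbb R^d$, and put $\hat U_l:=[U_l]_\sigma$.

If $\{i,l,l'\}=\{1,2,3\}$, the pair $(\pi(\tau_i),\pi'(\tau_i))$ depends only on $(U_l,U_{l'})$. The corresponding $2\times2$ matrix has determinant $\pm2(\tau_1-\tau_2)(\tau_2-\tau_3)(\tau_3-\tau_1)$, which is bounded away from zero. By (10) and Lemma 2,

$$\mathsf H(D_i\mid Q)\ge\mathsf H(\hat U_l,\hat U_{l'}\mid Q)-CK_I.$$

By Shearer's inequality [7], the entropies of the three pairs sum to at least twice the entropy of the triple. Moreover, $Q$ and the three $\hat U_l$ determine $P$ to within $C\sigma$. Hence

$$\sum_i\mathsf H(D_i\mid Q)\ge2\mathsf H(\hat U_1,\hat U_2,\hat U_3\mid Q)-CK_I\ge2\mathsf H(Q'\mid Q)-CK_I.\tag{13}$$

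Summing (11) over $i$ and inserting (12) and (13), we get

$$\sum_i\mathsf H(Z_i)\ge3\mathsf H(Q)+2\big(\mathsf H(Q')-\mathsf H(Q)\big)+\big(\mathsf H(Q'')-\mathsf H(Q')\big)-CK_I,$$

which is (8). ∎

*Proof of Lemma 4.* We have

$$\ell_\lambda(\rho+\eta,\dot\rho+\dot\eta)=\ell_\lambda(\rho,\dot\rho)+\langle\nabla_x\ell_\lambda,\eta\rangle+\langle\nabla_v\ell_\lambda,\dot\eta\rangle+O(\|\eta\|^2+\|\dot\eta\|^2).$$

For $\|\dot\eta\|\le1/4$, this is Taylor's formula. Otherwise, every term is $O(1+\|\dot\eta\|)=O(\|\dot\eta\|^2)$. After integration by parts, the linear terms contribute $\int\langle\nabla_x\ell_\lambda-\frac d{dt}\nabla_v\ell_\lambda,\eta\rangle$. The first factor is bounded, and it vanishes along an extremal. ∎
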